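# The Speed-Up Through Storage for Flows over Time with Aggregate Arc Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregate arc capacity bounds the flow that enters an arc within a sliding time window. The FPTAS of Dressler and Skutella for such capacities stores flow at intermediate vertices. We ask by which factor the time horizon must grow if storage is forbidden. For multiple commodities and classical capacities, the answer is known to be 2. We show that aggregate capacities break this bound. With at most two different window lengths, the worst-case factor is exactly 5/2. The lower bound holds for three commodities in acyclic networks, even if the flow without storage may exceed all capacities by 3%. With arbitrary windows, the factor is larger than 5/2 and smaller than 2.692. If all transit times are zero, it is exactly 1 + 1/2 + 1/6 + 1/42 + ⋯ = 1.691…. For a single commodity with arbitrary windows and transit times, it is exactly 2.

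**Key words:** network flow, dynamic flow, arc capacity, intermediate storage, lower bound

## 1 Introduction

In a *flow over time*, as introduced by Ford and Fulkerson [5], flow needs a given transit time to pass through an arc. Classical capacities bound the rate at which an arc is entered. The *bridge capacities* of Melkonian [9] bound the amount of flow that is on an arc at any moment. Dressler and Skutella [3] unify the two notions. Their *aggregate capacities* bound the inflow of an arc during every time window of a prescribed length, and this length need not be related to the transit time.

Each of these models comes in two versions. *Weak flow conservation* lets flow wait at intermediate vertices, while *strict flow conservation* does not. The strict version is the relevant one when there are no buffers or parking spaces. We call a flow that satisfies it a *strict flow*.

Given an instance that is feasible with time horizon $T$, the FPTAS of [3] computes a flow that exceeds $T$ and the capacities by a factor of at most $1+\varepsilon$. This flow uses storage, and the proof depends on it. In this paper we study how much of the guarantee can be kept if the flow has to be strict. The *speed-up through storage* of a class of instances is the infimum of all $\alpha$ with the following property: every instance of the class that has a feasible flow with time horizon $T$ also has a feasible strict flow with time horizon at most $\alpha T$.

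**Related Work.** For classical capacities and a single commodity, storage is unnecessary, even in the presence of costs [4, 5]. For multiple commodities, Fleischer and Skutella [4] average a flow over its time horizon and send the result along its paths at a constant rate. This bounds the speed-up by 2 and underlies their $(2+\varepsilon)$-approximation algorithm, which returns strict flows. They also give an instance with speed-up 4/3. Groß and Skutella [6] close the gap with instances on a directed cycle whose speed-up tends to 2. To our knowledge, this is also the best lower bound known for aggregate capacities.

Dressler and Skutella [3] show that with aggregate capacities storage already helps a single commodity. Their example has zero transit times, and forbidding storage reduces its flow value from 4 to 11/3. They do not bound the loss in general. They do remark that the 2-approximation of [4] carries over to aggregate capacities, and that their FPTAS extends to multiple commodities and costs.

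Our bounds involve the numbers
$$k_1:=1,\qquad k_{i+1}:=k_i(k_i+1),\qquad H_r:=\sum_{i=1}^r \frac1{k_i}.$$
Thus $H_1=1$, $H_2=3/2$, $H_3=5/3$, and $H_\infty=1.691\ldots$. The constant $H_\infty$ is known from bin packing, through the work of Baker and Coffman [1] and of Lee and Lee [8].

**Our Contribution.** We prove the following values of the speed-up, where $r$ bounds the number of different window lengths in the network.

| | $r=1$ | $r=2$ | $3\le r\le\infty$ |
|---|---|---|---|
| single commodity | $2$ | $2$ | $2$ |
| multiple commodities, zero transit times | $1$ | $3/2$ | $H_r$ |
| multiple commodities | $2$ | $5/2$ | in $(5/2,\;1+H_r]$ |

All lower bounds hold in acyclic networks with unit capacities. The upper bounds violate no capacity and do not increase the total flow of any commodity on any arc, so they also respect a bound on non-negative arc costs.

Our main example is the one for 5/2. It has three commodities and tolerates any capacity violation by a factor below $31/30$. Hence, for $\varepsilon<1/30$, the time factor $1+\varepsilon$ of the multi-commodity FPTAS cannot be replaced by anything below 5/2 if the output has to be strict. The example also limits the remark in [3] on the 2-approximation. For multiple commodities, no algorithm that returns strict flows comes within a factor below 5/2 of the optimum with storage, whatever its running time.

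Section 2 fixes the model, and Section 3 treats a single commodity. In Section 4 we show that the worst case over all multi-commodity networks with a given time horizon and given window lengths is described exactly by one linear program. The remaining bounds are derived from it.

## 2 Storage and Aggregate Arc Capacities

We use the model of [3]. In a directed graph $G=(V,A)$, every arc $a$ has a transit time $\tau_a\ge0$, a capacity $u_a>0$, and a window length $\ell_a$. A flow over time with inflow rates $f(a,\cdot)$ is *feasible* if
$$\int_t^{t+\ell_a} f(a,\theta)\,d\theta\le u_a\qquad\text{for all } t\ge 0 \text{ and } a\in A.$$
An arc with $\ell_a=0$ is uncapacitated, and we call it a *link*. An arc with $\ell_a=\infty$ only has a bound on its total flow. The *window lengths* of a network are the values $\ell_a$ other than $0$ and $\infty$.

A commodity has sources with supplies and sinks with demands. Sources have no incoming arcs and sinks have no outgoing arcs. Each commodity obeys flow conservation at all vertices other than its terminals, and the capacities apply to the sum of all commodities. A flow for an instance is always required to meet all supplies and demands.

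### 2.1 Discretizations

As in [3], transit times, window lengths, and the given time horizon are integers. Averaging a flow over each interval $[t,t+1)$, $t\in\mathbb Z$, preserves feasibility, the demands, an integral time horizon, and weak or strict flow conservation. For the averaged flow, it suffices to check all constraints at integral times [3, Lemmas 1 and 2]. Averaging is linear, so the same holds for multiple commodities.

We therefore call $[t,t+1)$ *step* $t$ and write $f(a,t)$ for the amount entering $a$ in this step. Feasibility means that at most $u_a$ units enter $a$ in any $\ell_a$ consecutive steps. With time horizon $T$, we have $f(a,t)=0$ unless $0\le t\le T-1-\tau_a$. We set
$$F_a(t):=\sum_{\theta\le t}f(a,\theta)\qquad\text{and}\qquad X_a:=F_a(T-1).$$
For a single commodity, weak flow conservation at a non-terminal vertex $v$ reads
$$\operatorname{ex}(v,t):=\sum_{a\in A_{\rm in}(v)}F_a(t-\tau_a)-\sum_{a\in A_{\rm out}(v)}F_a(t)\ \ge 0,$$
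with equality for $t=T-1$. The flow is strict if equality holds for all $t$.

### 2.2 Path and Pulse Decompositions

We use two standard decompositions. The first is the path decomposition of [3, Lemma 4], applied to each commodity. After discarding cycles, which increases no value $f(a,t)$, the flow is a finite sum of path flows. Each of them sends an amount $d_P$ along a simple source-sink path $P=(a_1,\dots,a_q)$. It enters $a_i$ in a single step $h_i$, where $h_{i+1}\ge h_i+\tau_{a_i}$.

The second decomposition writes the flow on one arc as an average of pulsed flows. A set of integers is *$\ell$-separated* if any two of its elements differ by at least $\ell$.

**Lemma 1.** *Let $f$ be feasible with time horizon $T$, and let $0<\ell_a<\infty$. There are $\ell_a$-separated sets $S_z\subseteq\{0,\dots,T-1\}$, for $z\in[0,u_a)$, such that $f(a,t)$ is the measure of $\{z: t\in S_z\}$ for every $t$.*

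*Proof.* Put $t$ into $S_z$ if the interval $[F_a(t-1),F_a(t))$ meets $z+u_a\mathbb Z$. This interval has length $f(a,t)\le u_a$, which gives the claimed measure. The intervals of $\ell_a$ consecutive steps partition a half-open interval of length at most $u_a$. Hence at most one of them meets $z+u_a\mathbb Z$. ∎

### 2.3 Understanding the Problem

Let us first see where the argument of [4] breaks down. It sends $d_P/T$ units into each path $P$ in each of the steps $0,\dots,T-1$, without waiting. This flow has time horizon at most $2T$ and puts at most $X_a\ell_a/T$ units into any window of $a$. If $0<\ell_a\le\tau_a+1$ and $a$ is used, then
$$X_a\le u_a\lceil (T-\tau_a)/\ell_a\rceil\le u_aT/\ell_a,$$
so the capacity is obeyed. This covers classical capacities and bridge capacities. An arc with $\tau_a=0$ and $\ell_a=T-1$, however, can carry $2u_a$ units, as two pulses in the first and the last step. The difficulty thus lies in the new feature of [3], namely windows that are long compared to the transit time.

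A chain of such arcs already forces a factor of almost 2 for a single commodity.

**Lemma 2.** *For every integer $m\ge2$ there is an acyclic single-commodity instance with unit capacities and the single window length $m$ that is feasible with time horizon $m+1$, but has no strict flow with time horizon $2m-2$, even for capacities $1+1/m$.*

*Proof.* Take disjoint arcs $e_0,\dots,e_m$ with transit time 0, capacity 1, and window length $m$. For $i=1,\dots,m$, add a link $b_i$ with transit time $m-1$ from $\operatorname{head}(e_{i-1})$ to $\operatorname{tail}(e_i)$. Using links with transit time 0, attach a source with supply 1 to $\operatorname{tail}(e_{i-1})$ and a sink with demand 1 to $\operatorname{head}(e_i)$.

With storage, the $i$-th unit passes $e_{i-1}$ in step 0, traverses $b_i$, waits for one step, and passes $e_i$ in step $m$. This flow is feasible.

Now suppose that there is a strict flow with time horizon $2m-2$ for capacities $1+1/m$. The underlying graph is a tree, so each $b_i$ carries exactly one unit. Let $G_i(\theta)$ be the amount entering $b_i$ before step $\theta$. Then $G_i(0)=0$, and the time horizon implies $G_i(m-1)=1$.

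Let $1\le i<m$ and $0\le\theta\le m-2$. In the steps $\theta,\dots,m-2$, arc $e_i$ carries the $1-G_{i+1}(\theta)$ units that enter $b_{i+1}$ in these steps. In the steps $m-1,\dots,\theta+m-1$, it carries $G_i(\theta+1)$ units coming from $b_i$. Together these are $m$ consecutive steps, so
$$G_{i+1}(\theta)\ge G_i(\theta+1)-1/m.$$
Chaining these inequalities gives $0=G_m(0)\ge G_1(m-1)-(m-1)/m>0$, a contradiction. ∎

## 3 A Single Commodity

We show that Lemma 2 is asymptotically tight for arbitrary windows. The strict flow will send exactly $X_a/T$ units into arc $a$ in the steps $t$ and $t+T$ together. The task is to divide this amount between the two steps, and we do so by a static flow argument.

**Lemma 3.** *Let $f$ be a single-commodity flow with time horizon $T$. There is a strict flow $g$ with time horizon $2T$ and the same totals $X_a$ such that, for all $a\in A$ and $0\le t<T$,*
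$$\max\{g(a,t),\,g(a,t+T)\}\le \frac1T\max\{F_a(t),\,X_a-F_a(t)\}.$$

*Proof.* Arcs with $\tau_a\ge T$ are unused, and we delete them. Consider an auxiliary graph with a node $*$ and with nodes $(v,t)$ for all non-terminal vertices $v$ and $0\le t<T$. For $a\in A$ and $0\le t<T$, it has an arc $(a,t)$ from $(\operatorname{tail}(a),t)$ to $(\operatorname{head}(a),t+\tau_a)$. An endpoint that is not a node is replaced by $*$. Define
$$y^+(a,t):=F_a(t),\qquad y^-(a,t):=\begin{cases}X_a-F_a(t)&\text{if } t+\tau_a<T,\\ X_a&\text{otherwise.}\end{cases}$$
If $t+\tau_a\ge T$, both values equal $X_a$. The net inflow of $y^+$ at $(v,t)$ is $\operatorname{ex}(v,t)\ge0$. The net inflow of $y^-$ is at most
$$\sum_{a\in A_{\rm in}(v)}\bigl(X_a-F_a(t-\tau_a)\bigr)-\sum_{a\in A_{\rm out}(v)}\bigl(X_a-F_a(t)\bigr)=-\operatorname{ex}(v,t)\le0,$$
where we use that the totals $X_a$ obey static flow conservation at $v$.

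We claim that some $y$ lies between $y^+$ and $y^-$ on every arc and has net inflow 0 at all nodes $(v,t)$. Regard $y^+-y^-$ as a non-negative flow by reversing the arcs on which it is negative. Its net inflow at $(v,t)$ is at least $\operatorname{ex}(v,t)\ge 0$, so it decomposes into cycles and paths starting at $*$. Scale down the paths ending at $(v,t)$ until their total value is $\operatorname{ex}(v,t)$. Subtracting all scaled paths from $y^+$ yields $y$.

Now set
$$g(a,t):=\frac{y(a,t)}T,\qquad g(a,t+T):=\frac{X_a-y(a,t)}T\qquad(0\le t<T).$$
These values are non-negative, sum to $X_a$, and satisfy the stated bound. If $t+\tau_a\ge T$, then $g(a,t+T)=0$, so all flow leaves the arcs before step $2T$.

By the choice of $y$, inflow equals outflow at every non-terminal vertex in every step $t<T$. In the steps $t$ and $t+T$ together, exactly $X_a/T$ units enter arc $a$ and exactly $X_a/T$ units leave it. Hence inflow also equals outflow in step $t+T$. The demands are met because the totals are unchanged. ∎

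The trivial estimate $g(a,t)\le X_a/T$ is too weak for feasibility. The bound of Lemma 3 saves one pulse, and this is just enough.

**Theorem 1.** *If a single-commodity instance has a feasible flow with time horizon $T$, then it has a feasible strict flow with time horizon $2T$ and the same total flow on every arc. The speed-up through storage for a single commodity is exactly 2, even for acyclic networks with one window length.*

*Proof.* The lower bound follows from Lemma 2. It remains to show that the flow $g$ of Lemma 3 is feasible if $f$ is. If $\ell_a\ge T$, then $X_a\le u_a$ and there is nothing to prove. So let $0<\ell:=\ell_a<T$. The residues modulo $T$ of $\ell$ consecutive steps form a set $J$ of size $\ell$. With the sets of Lemma 1, define
$$\varphi_z(t):=\max\bigl\{|S_z\cap[0,t]|,\ |S_z\cap(t,T)|\bigr\}.$$
Then $\max\{F_a(t),X_a-F_a(t)\}\le\int_0^{u_a}\varphi_z(t)\,dz$.

Let $s:=|S_z|\ge1$. We always have $\varphi_z(t)\le s$. For $\min S_z\le t<\max S_z$ we have $\varphi_z(t)\le s-1$, and there are at least $(s-1)\ell$ such values $t$. Therefore
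$$\sum_{t\in J}\varphi_z(t)\le (s-1)\ell+\bigl(T-(s-1)\ell\bigr)=T.$$
The bound $T$ also holds if $S_z$ is empty. Hence $g$ sends at most $\frac1T\int_0^{u_a}T\,dz=u_a$ units into $a$ during the window. ∎

## 4 Multiple Commodities

Lemma 3 reroutes flow units, and this cannot be done across commodities. We will see that in the worst case all routes are fixed and only the departure times can be chosen.

### 4.1 A Linear Program for the Worst Case

An *itinerary* is a word $w\in\{0,1\}^n$. It describes a flow unit that moves between the steps $t-1$ and $t$ if $w_t=1$, and rests otherwise. For $0\le t\le n$, let $\sigma_w(t):=w_1+\dots+w_t$, and let $|w|:=\sigma_w(n)$. Suppose that such a unit enters some arc in step $t$. If it departs in step $s$ instead and never waits, then it enters this arc in step $s+\sigma_w(t)$.

Let $W\subseteq\{0,1\}^n$, and let $\Lambda$ be a finite set of positive integers. A *test* consists of a length $\ell\in\Lambda$ and *participants* $(t_1,w^1),\dots,(t_k,w^k)$. Here $t_1<\dots<t_k$ form an $\ell$-separated subset of $\{0,\dots,n\}$, and $w^1,\dots,w^k\in W$ need not be distinct.

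For an integer $c$ and a number $\beta\ge1$, the system $\mathrm{LP}(W,\Lambda,c,\beta)$ asks for one probability distribution $p_w$ on $\{0,\dots,c-1-|w|\}$ for each $w\in W$, extended by zero to $\mathbb Z$, such that
$$\sum_{j=1}^k\ \sum_{\theta=i}^{i+\ell-1}p_{w^j}\bigl(\theta-\sigma_{w^j}(t_j)\bigr)\le\beta\qquad\text{for all tests and all } i\in\mathbb Z. \tag{1}$$
A solution tells every flow unit when to depart, based only on its itinerary.

**Lemma 4.** *Let $f$ be a feasible multi-commodity flow with time horizon $n+1$ in a network with window lengths in $\Lambda$. Let $W=\{0,1\}^n$, or let $W=\{0^n\}$ if all transit times are zero. If $\mathrm{LP}(W,\Lambda,c,\beta)$ has a solution, then there is a strict flow with time horizon $c$ that is feasible for the capacities $\beta u$. The total flow of no commodity on any arc is larger than in $f$.*

*Proof.* Take a path decomposition of $f$. The itinerary $w$ of a path $P$ has $w_t=1$ if and only if $h_i<t\le h_i+\tau_{a_i}$ for some $i$. Then $\sigma_w(h_i)=\tau_{a_1}+\dots+\tau_{a_{i-1}}$, and $|w|$ is the transit time of $P$. In each step $s$, send $d_P\,p_w(s)$ units into $P$ and do not let them wait. This yields a strict flow with time horizon $c$ whose totals are at most those of $f$. In particular, arcs with infinite windows are not overloaded.

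Let $\ell_a\in\Lambda$, and let $I$ be a set of $\ell_a$ consecutive steps. Define
$$\mu(t):=\max_{w\in W}\sum_{\theta\in I}p_w(\theta-\sigma_w(t)).$$
Of the flow that originally entered $a$ in step $t$, at most a fraction $\mu(t)$ now enters $a$ during $I$. By Lemma 1, the load of the window is at most
$$\sum_t f(a,t)\mu(t)=\int_0^{u_a}\sum_{t\in S_z}\mu(t)\,dz\le\beta u_a,$$
because each $S_z$ forms a test together with the maximizing itineraries. ∎

For the converse, we build a network in which every test is an arc. Two problems arise. Flow must be kept from changing its route at a shared arc, and the tests impose cyclic dependencies although the network should be acyclic.

We solve both by placing many copies of each test on a grid and giving each commodity its own coordinate direction. Straight lines in a grid are a familiar way to make paths unique; see Hesse [7] and Coppersmith and Elkin [2].

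**Lemma 5.** *Suppose that $\Lambda\neq\emptyset$ and that $\mathrm{LP}(W,\Lambda,c,\beta)$ has no solution. Let $K:=\lfloor n/\min\Lambda\rfloor+1$. For every integer $M\ge1$ there is an acyclic instance with $K$ commodities, unit capacities, and window lengths in $\{M\ell:\ell\in\Lambda\}$ such that*

*(i) there is a feasible flow with time horizon $nM+1$, and*

*(ii) there is no strict flow with time horizon $cM$, even for capacities $\beta$.*

*If $W=\{0^n\}$, then all transit times are zero.*

*Proof.* Every test has at most $K$ participants. A *visit* of $w\in W$ is a pair $(\kappa,j)$ such that the $j$-th participant of test $\kappa$ has itinerary $w$. The *time* of the visit is the value $t_j$ of that participant. Number the visits of $w$ as $1,\dots,q_w$ in order of non-decreasing time, and let $q:=\max_w q_w$. We index the commodities by $\gamma\in\mathbb Z/K\mathbb Z$ and write $\mathbf 1_\gamma$ for the corresponding unit vector of $\mathbb Z^K$. Let $N$ be a positive integer.

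*The network.* For every test $\kappa$, every $\rho\in\mathbb Z/K\mathbb Z$, and every $y\in\{1,\dots,N+q\}^K$, create an arc $e(\kappa,\rho,y)$ with two new endpoints, both *located* at $y$. It has transit time 0, capacity 1, and window length $M\ell$, where $\ell$ is the length of $\kappa$.

For every $w\in W$, every commodity $\gamma$, and every $z\in\{1,\dots,N\}^K$, create a *route* $R(w,\gamma,z)$ as follows.

- It starts at a new source of commodity $\gamma$ with supply 1, located at $z$.
- For $m=1,\dots,q_w$, it passes the arc $e(\kappa,\gamma-j,z+m\mathbf 1_\gamma)$, where $(\kappa,j)$ is the $m$-th visit of $w$.
- It ends at a new sink of commodity $\gamma$ with demand 1, located at $z+(q_w+1)\mathbf 1_\gamma$.

Assign time 0 to the source and time $n$ to the sink. Consecutive items of the route, with times $t\le t'$, are joined by a new link with transit time $M(\sigma_w(t')-\sigma_w(t))$. We say that this link has *color* $\gamma$.

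A link of color $\gamma$ increases the location by $\mathbf 1_\gamma$, so the network is acyclic. An arc $e(\kappa,\rho,y)$ lies on at most one route for each participant $j$ of $\kappa$, and this route has color $\rho+j$. In particular, the routes through an arc have distinct colors.

*A flow with storage.* Send one unit along each route. It departs in step 0 and passes the arc of a visit with time $t$ in step $tM$. Since $\sigma_w(t')-\sigma_w(t)\le t'-t$, this can be done by waiting, and the unit reaches its sink by step $nM$. The units on a test arc are at least $M\ell$ steps apart. This proves (i).

*Strict flows.* Suppose that a strict flow with time horizon $cM$ exists for capacities $\beta$. For a commodity $\gamma$, sum over all arcs the total flow of $\gamma$ times the change of location along the arc. By flow conservation, the result is the sum of the locations of its sinks minus the sum of the locations of its sources. This is a multiple of $\mathbf 1_\gamma$. On the other hand, coordinate $\gamma'$ of the result is the total flow of $\gamma$ on links of color $\gamma'$.

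Thus each commodity uses only links of its own color. It follows that every route carries its own unit from its source to its sink. Flow that departs on $R(w,\gamma,z)$ in step $s$ reaches a visit with time $t$ in step $s+M\sigma_w(t)$, and we must have $0\le s<(c-|w|)M$.

Let $p_w(i)$ be the amount that departs on $R(w,\gamma,z)$ in the steps $iM,\dots,(i+1)M-1$, averaged over all $KN^K$ pairs $(\gamma,z)$. This is a probability distribution on $\{0,\dots,c-1-|w|\}$.

Fix a test $\kappa$ and an integer $i$. Add up the capacity constraints of all $K(N+q)^K$ arcs $e(\kappa,\cdot,\cdot)$ for the steps $iM,\dots,(i+\ell)M-1$. For each $j$, every route with itinerary $w^j$ occurs exactly once as participant $j$. After dividing by $KN^K$, we obtain (1) with right-hand side $\beta(1+q/N)^K$.

If such a strict flow existed for every $N$, a limit point of these distributions would solve $\mathrm{LP}(W,\Lambda,c,\beta)$. Hence (ii) holds for some $N$. ∎

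If each commodity is to have a single source and a single sink, one can make every route a commodity of its own. This preserves (i) and (ii). Taking $M=1$, we see that the linear program is exact.

**Corollary 1.** *Let $\Lambda\ne\emptyset$. The system $\mathrm{LP}(\{0,1\}^n,\Lambda,c,\beta)$ has a solution if and only if every multi-commodity instance with window lengths in $\Lambda$ that is feasible with time horizon $n+1$ has a strict flow with time horizon $c$ for the capacities $\beta u$.*

Letting $M\to\infty$ in Lemma 5 shows that every unsolvable system gives the lower bound $c/n$ on the speed-up.

### 4.2 Upper Bounds

We solve the system with the same distribution for all itineraries. The length of its support is the optimum of a knapsack problem known from bin packing [1, 8]. We need a version that counts the different item sizes.

**Lemma 6.** *If positive integers $x_1,\dots,x_s$ take at most $r\ge 1$ different values and $\sum_j 1/(x_j+1)<1$, then $\sum_j1/x_j\le H_r$.*

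*Proof.* For a positive integer $m$, let $H_1(m):=1/m$ and $H_r(m):=1/m+H_{r-1}(m(m+1))$. Then $H_r=H_r(1)$. We show by induction on $r$ that $\sum_j1/(x_j+1)<1/m$ implies $\sum_j1/x_j\le H_r(m)$. We may assume $s\ge1$, and the hypothesis forces $x_j\ge m$ for all $j$.

If $r=1$, then $sm<x_1+1$, so $s/x_1\le1/m$. Let $r\ge2$. If some $x_j$ equals $m$, remove it. The remaining sum is less than $1/(m(m+1))$. Hence all remaining numbers exceed $m$ and take at most $r-1$ values, and the induction hypothesis applies. Otherwise $x_j\ge m+1$ for all $j$, and
$$\sum_j\frac1{x_j}\le\frac{m+2}{m+1}\sum_j\frac1{x_j+1}<\frac{m+2}{m(m+1)}=H_2(m)\le H_r(m).\qquad∎$$

**Lemma 7.** *If $|\Lambda|\le r$, then $\mathrm{LP}(W,\Lambda,c,1)$ has a solution for $c=\lfloor nH_r\rfloor+1+\max_{w\in W}|w|$.*

*Proof.* A test of length $\ell$ has at most $x_\ell+1$ participants, where $x_\ell:=\lfloor n/\ell\rfloor$. It therefore suffices to find one distribution $p$ on $\{0,\dots,\lfloor nH_r\rfloor\}$ that gives mass at most $1/(x_\ell+1)$ to any $\ell$ consecutive integers, for all $\ell\in\Lambda$. This condition is void for $\ell>n$, so we drop such lengths.

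Let $Q:=\prod_\ell(x_\ell+1)$. For $0\le i<Q$, define
$$s(i):=\max\Bigl\{\sum_\ell \nu_\ell\,\ell\ :\ \nu_\ell\in\mathbb Z_{\ge0},\ \sum_\ell\frac{\nu_\ell}{x_\ell+1}\le\frac iQ\Bigr\}.$$
Let $p$ be the distribution of $s(i)$ for a uniformly chosen $i$. Since $\ell\le n/x_\ell$, Lemma 6 gives $0\le s(i)\le nH_r$. If $i'\ge i+Q/(x_\ell+1)$, then $s(i')\ge s(i)+\ell$, as we can increase $\nu_\ell$ by one. Hence any $\ell$ consecutive integers contain $s(i)$ for at most $Q/(x_\ell+1)$ indices $i$. ∎

### 4.3 Lower Bounds

For zero transit times, Lemma 7 cannot be improved.

**Lemma 8.** *Let $n:=k_r$ and $\Lambda:=\{n/k_1,\dots,n/k_r\}$. Then $\mathrm{LP}(\{0^n\},\Lambda,nH_r,1)$ has no solution.*

*Proof.* Each $k_i$ divides $n$. The test of length $\ell=n/k_i$ with times $0,\ell,\dots,k_i\ell$ shows that any $\ell$ consecutive integers have mass at most $1/(k_i+1)$. The set $\{0,\dots,nH_r-1\}$ is covered by $r$ intervals with lengths $n/k_1,\dots,n/k_r$. Its mass is therefore at most
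$$\sum_{i=1}^r\frac1{k_i+1}=\sum_{i=1}^r\Bigl(\frac1{k_i}-\frac1{k_{i+1}}\Bigr)=1-\frac1{k_{r+1}}<1.\qquad∎$$

With transit times, Lemma 7 adds the length of the longest itinerary. This looks wasteful. The flow in Lemma 8 has to be spread out because it rests all the time, and such flow has no transit time to add.

The next lemma shows that for two window lengths the sum is nevertheless the truth. Flow that always moves is forced to depart at the two ends of its range. It then blocks the middle of the time horizon for flow that moves half of the time. Together, these flows leave only the first and the last step to flow that always rests.

**Lemma 9.** *$\mathrm{LP}(\{0,1\}^2,\{1,2\},5,\beta)$ has no solution for $\beta<31/30$.*

*Proof.* Write $\beta=1+\delta$ and
$$p_{11}=(A_0,A_1,A_2),\quad p_{10}=(B_0,\dots,B_3),\quad p_{01}=(C_0,\dots,C_3),\quad p_{00}=(D_0,\dots,D_4).$$
For these four itineraries, $(\sigma(0),\sigma(1),\sigma(2))$ equals $(0,1,2)$, $(0,1,1)$, $(0,0,1)$, and $(0,0,0)$, respectively. By (1), each expression in the last column of the following table is at most $1+\delta$.

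| | $\ell$ | itineraries at times $0,1,2$ | steps $\theta$ | left-hand side of (1) |
|---|---|---|---|---|
| (a) | 2 | 11, –, 10 | 1, 2 | $A_1+A_2+B_0+B_1$ |
| (b) | 2 | 10, –, 11 | 2, 3 | $B_2+B_3+A_0+A_1$ |
| (c) | 2 | 11, –, 01 | 1, 2 | $A_1+A_2+C_0+C_1$ |
| (d) | 1 | 11, 10, 11 | 2 | $A_2+B_1+A_0$ |
| (e) | 1 | 11, 01, 11 | 2 | $A_2+C_2+A_0$ |
| (f) | 1 | 11, 00, 11 | 2 | $A_2+D_2+A_0$ |
| (g) | 1 | 00, 11, 10 | 1 | $D_1+A_0+B_0$ |
| (h) | 1 | 01, 11, 00 | 3 | $C_3+A_2+D_3$ |
| (i) | 1 | 11, 00, 00 | 0 | $A_0+2D_0$ |
| (j) | 1 | 00, 00, 11 | 4 | $2D_4+A_2$ |

Adding (a) and (b) gives $A_1\le2\delta$. Rows (d), (e), and (f) give
$$B_1,\ C_2,\ D_2\le A_1+\delta.$$
By (b), we have $B_0+B_1\ge A_0+A_1-\delta$, and hence $B_0\ge A_0-2\delta$. In the same way, (c) gives $C_2+C_3\ge A_1+A_2-\delta$, and hence $C_3\ge A_2-2\delta$. Inserting these bounds into the sum of (g) and (h) yields
$$D_1+D_3\le2-2(A_0+A_2)+6\delta=2A_1+6\delta.$$
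Finally, (i) and (j) give $D_0+D_4\le\frac12+\frac12A_1+\delta$. Altogether,
$$1=D_0+\dots+D_4\le\tfrac12+\tfrac72A_1+8\delta\le\tfrac12+15\delta,$$
so $\delta\ge1/30$. ∎

A third window length pushes the speed-up beyond 5/2. With a time horizon just above that of Lemma 9, flow that rests only briefly must concentrate a constant part of its departures in a few short intervals. A short window cannot accommodate this on many scales at once. We make no attempt to optimize the constants.

**Lemma 10.** *For $L:=200\cdot8^{160}$, the system $\mathrm{LP}(\{0,1\}^{2L},\{1,L,2L\},5L+1,1)$ has no solution.*

*Proof.* Suppose that $p$ is a solution. Let $d\in\{8,8^2,\dots,8^{160}\}$, and let $R$ be an itinerary with exactly $d$ zeros. We first show that $p_R$ gives mass at least $1/31$ to
$$Z:=\{iL+s':\ 0\le i\le3,\ 0\le s'\le d\}.$$

To the words $v=11,10,01,00$ assign the itineraries $\hat v=R$, $1^L0^L$, $0^L1^L$, $0^{2L}$, respectively. Then $L\sigma_v(t)-d\le\sigma_{\hat v}(tL)\le L\sigma_v(t)$ for $t=0,1,2$. Define
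$$P_v(i):=\sum_{s=iL+d}^{(i+1)L-1}p_{\hat v}(s)\qquad(0\le i\le4-|v|).$$
The tests of lengths $L$ and $2L$ with times in $\{0,L,2L\}$, applied to windows that start at multiples of $L$, show that the $P_v$ satisfy the inequalities (1) of $\mathrm{LP}(\{0,1\}^2,\{1,2\},5,1)$. Some $P_v$ has total mass at most $30/31$, since otherwise normalizing them would contradict Lemma 9.

For $v\ne11$, the function $\sigma_{\hat v}$ is constant on $L+1$ consecutive times, so a test of length 1 gives $p_{\hat v}(s)\le1/(L+1)$ for all $s$. The definition of $P_v$ omits at most $5d+1$ points of the range of $p_{\hat v}$, of total mass at most $6d/L<1/31$. Hence the deficient word is $v=11$. The range of $p_R$ is $\{0,\dots,3L+d\}$, and all its omitted points lie in $Z$. This proves the claim.

Now let $\mu(t,i):=\max_wp_w(i-\sigma_w(t))$ for $0\le t\le2L$ and $0\le i\le5L$. The tests of length 1 give $\sum_t\mu(t,i)\le1$ for each $i$. Thus the sum of all values $\mu(t,i)$ is at most $5L+1$. Say that $(t,i)$ has *scale* $d$ if the distance from $i-t$ to the nearest multiple of $L$ lies in $(d/8,d]$. No pair has two different scales.

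Let $b\in\{0,d,\dots,2L-d\}$ and $R:=1^b0^d1^{2L-b-d}$. For $b\le t<b+d$ we have $\sigma_R(t)=b$, so $\mu(t,b+s)\ge p_R(s)$ for all $s\in Z$. If $s=iL+s'$, then the distance from $b+s-t$ to the nearest multiple of $L$ is $|s'-(t-b)|\le d$. For fixed $s$, it is at most $d/8$ for at most $d/4+1\le d/2$ of these $d$ values $t$.

Different triples $(b,t,s)$ give different pairs $(t,b+s)$. Hence the pairs of scale $d$ contribute at least $\frac{2L}d\cdot\frac d2\cdot\frac1{31}=\frac L{31}$ to the sum. The 160 scales together contribute more than $5L+1$, a contradiction. ∎

We can now collect the results.

**Theorem 2.** *Consider multi-commodity instances with at most $r\ge1$ window lengths.*

*(i) The speed-up through storage is exactly 2 for $r=1$ and exactly 5/2 for $r=2$. More precisely, for every integer $M\geq 1$ there is an acyclic instance with three commodities, unit capacities, and window lengths $M$ and $2M$ that is feasible with time horizon $2M+1$ but has no strict flow with time horizon $5M$. For any given $\beta<31/30$, the instance can be chosen so that this remains true for capacities $\beta$.*

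*(ii) For $3\le r\le\infty$, the speed-up is larger than 5/2 and at most $1+H_r<2.692$.*

*(iii) If all transit times are zero, the speed-up is exactly $H_r$, for $1\le r\le\infty$.*

*Proof.* Let an instance with at most $r<\infty$ window lengths be feasible with time horizon $T=n+1$. By Lemmas 4 and 7, it has a feasible strict flow with time horizon at most $nH_r+1+n\le(1+H_r)T$. For zero transit times, the bound is $nH_r+1\le H_rT$.

The lower bound for $r=1$ in (i) is Lemma 2. The other lower bounds follow from Lemma 5 with $M\to\infty$. For (i) we apply it to the system of Lemma 9, where $K=3$ and $c/n=5/2$. For (ii) we use Lemma 10, where $c/n=5/2+1/(2L)$. For (iii) we use Lemma 8, where $c/n=H_r$. The statements for $r=\infty$ follow because every network has finitely many window lengths. ∎

## 5 Conclusion

Once windows are independent of transit times, storage can save more time than the classical factor of 2. We have determined the worst case for a single commodity, for zero transit times, and for at most two window lengths. Our lower bounds compare strict flows with flows that may use storage. They do not address the complexity of approximating the best strict flow.

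Two values remain open. For three or more window lengths, the speed-up is determined by the linear programs of Corollary 1, but we only know that it lies in $(5/2,\,1+H_r]$. Moreover, one commodity gives a speed-up of 2 and three commodities give at least 5/2, but we do not know whether two commodities can exceed 2.
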